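# Order approximation in probability in multiobjective programming – a direct proof under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theorems 5.3 and 5.4 of Vogel (1999) assert that the efficient points of random surrogate problems form an order lower, respectively upper, approximation in probability to those of the true problem. Both are false as printed, because in each of them one assumption is imposed on compact sets only. We give counterexamples and prove both theorems with this assumption taken in its global form, which is the form that the original argument uses. The lower theorem then follows from the positivity of one continuous function on one compact set, and the upper theorem from a finite covering. No subsequences or almost sure results are needed. Under the remaining assumptions we also give necessary and sufficient conditions for the two conclusions.

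**Keywords:** multiobjective programming, stability, order semicontinuity, convergence in probability, efficient points

## 1. Introduction

When the data of a multiobjective programming problem are replaced by estimates, the set of efficient points becomes random. One would like to know that it says something reliable about the true problem, even if the estimates are only weakly consistent.

For deterministic perturbations the stability theory is presented by Sawaragi et al. (1985). Penot and Sterna-Karwat (1989) introduced order semicontinuity, which extends one-sided statements about optimal values to several objectives. Convergence in probability of random sets was studied by Salinetti and Wets (1981), and that of random functions by Vogel and Lachout (2003). Vogel (1999) joined these lines of work. Her Theorem 5.3, which we regard as the main theorem of that paper, concerns order lower approximation in probability. Theorem 5.4 is its upper counterpart.

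The published proof of Theorem 5.3 is a reduction to the almost sure case. It uses two lemmas on subsequences of random sets, a lemma on random functions from a separate manuscript, three successive extractions of subsequences, and an almost sure stability theorem. For Theorem 5.4 the reader is referred to the same method.

The present paper replaces this reduction by a direct estimate. For the lower theorem we show that an efficient point in the wrong place, if it is attained in a given compact set, forces one of $r+1$ deviations whose probabilities tend to zero by assumption. Here $r$ is the number of objectives.

The statements cannot be proved exactly as printed, since they are false. In the lower theorem the surrogate constraint sets have to be contained in a fixed compact set with probability tending to one. In the upper theorem external stability has to hold for the whole surrogate image with probability tending to one. These are the properties on which the original method relies. All other assumptions and both conclusions are left unchanged, and Proposition 4.1 shows that no valid case of the printed statements is lost.

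The tools are classical. The proof of the upper theorem follows the usual argument for the semicontinuity of an optimal value (Berge, 1963). One-sided convergence of random sets, described by the compact sets they miss, is studied by Gersch (2007) and Ferger (2024). Ferger also uses tightness assumptions to pass from local to global conclusions, as we do in Proposition 4.1. Probability estimates for multiobjective problems appear in Vogel (1992), for convergence rates, and in Vogel (2017), for confidence sets. We are not aware of an earlier direct proof of the two theorems or of an earlier correction. None of the cited results is used in our proofs.

Section 2 fixes the model. Section 3 contains the convergence notions, the assumptions and the counterexamples. The theorems are proved in Section 4 and illustrated there by the Markowitz model. Section 5 concludes.

## 2. Mathematical model

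The true problem and its surrogates are

$$(P_o)\quad \min_{x\in\Gamma_o}\mathbf f_o(x),\qquad\qquad (P_n(\omega))\quad \min_{x\in\Gamma_n(\omega)}\mathbf f_n(x,\omega).$$

Here $\Gamma_o\subset R^p$ is nonempty and closed, $\Gamma_n(\omega)\subset R^p$, and $\omega$ ranges over a probability space $[\Omega,\mathcal A,P]$. The functions $\mathbf f_o$ and $\mathbf f_n(\cdot,\omega)$ map $R^p$ into $R^r$, which is ordered by the cone $R^r_+$. Components carry an upper index $j\in\{1,\dots,r\}$, and $\omega$ is usually suppressed. We put

$$F_o:=\mathbf f_o(\Gamma_o),\qquad F_n:=\mathbf f_n(\Gamma_n).$$

The sets $E_o$ and $E_n$ of efficient points consist of the minimal elements of $F_o$ and $F_n$.

We write $C^m$ for the family of compact subsets of $R^m$, and $\operatorname{Epi} g:=\{(x,t): t\ge g(x)\}$. The open Euclidean neighbourhood of a set $G$ is $U_\epsilon G:=\{z:\operatorname{dist}(z,G)<\epsilon\}$, with $U_\epsilon\emptyset=\emptyset$. For $G\subset R^r$,

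$$U_\epsilon G+R^r_+=U_\epsilon(G+R^r_+), \tag{1}$$

since both sides are the sum of $G$, $R^r_+$ and the open ball of radius $\epsilon$ about the origin.

Measurability plays no role in the proofs. If a subset of $\Omega$ is not measurable, $P$ denotes its outer probability. "With probability tending to one" means that the probability of the exceptional set tends to zero.

## 3. Notions of convergence and assumptions

### 3.1. Notions of convergence

The following notions are those of Vogel (1999).

**DEFINITION 3.1** *Let $G_o$ and $G_n(\omega)$ be subsets of $R^m$, with $m=r$ in iii) and iv). Each of the following relations means that the probability displayed with it tends to zero for all $\epsilon>0$ and all $K\in C^m$.*

*i) $G_n\xrightarrow{u-prob}G_o$: $\quad P\{(G_n\setminus U_\epsilon G_o)\cap K\ne\emptyset\}$.*

*ii) $G_n\xrightarrow{l-prob}G_o$: $\quad P\{(G_o\setminus U_\epsilon G_n)\cap K\ne\emptyset\}$.*

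*iii) $G_n\xrightarrow{o-l-prob}G_o$ (order lower approximation): $\quad P\{[G_n\setminus (U_\epsilon G_o+R^r_+)]\cap K\ne\emptyset\}$.*

*iv) $G_n\xrightarrow{o-u-prob}G_o$ (order upper approximation): $\quad P\{[G_o\setminus (U_\epsilon G_n+R^r_+)]\cap K\ne\emptyset\}$.*

### 3.2. The printed assumptions

Theorem 5.3 of Vogel (1999) asserts $E_n\xrightarrow{o-l-prob}E_o$ under the following assumptions.

- **(L1)** For all $j$, the function $f^j_o$ is lower semicontinuous and $\operatorname{Epi}f^j_n\xrightarrow{u-prob}\operatorname{Epi}f^j_o$.
- **(L2)** $\Gamma_n\xrightarrow{u-prob}\Gamma_o$.
- **(L3)** $\exists\tilde K\in C^p\ \forall K\in C^p:\ P\{\Gamma_n\cap K\not\subset\tilde K\}\to0$.
- **(L4)** $F_o\subset E_o+R^r_+$.

Theorem 5.4 asserts $E_n\xrightarrow{o-u-prob}E_o$ under the following assumptions.

- **(U1)** For all $j$, the function $f^j_o$ is upper semicontinuous and $\operatorname{Epi}(-f^j_n)\xrightarrow{u-prob}\operatorname{Epi}(-f^j_o)$.
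- **(U2)** $\Gamma_n\xrightarrow{l-prob}\Gamma_o$.
- **(U3)** $\forall K\in C^r:\ P\{[F_n\setminus(E_n+R^r_+)]\cap K\ne\emptyset\}\to0$.

We have corrected evident misprints: the source has $G$ for $\Gamma$ in (U2), and $C^p$ for compact subsets of the objective space.

Both assertions already fail for deterministic problems with $p=r=1$.

**EXAMPLE 3.1** Let $f_n(x)=f_o(x)=-\min\{|x|,1\}$, $\Gamma_o=\{0\}$ and $\Gamma_n=\{0,n\}$. Conditions (L1) and (L4) are obvious. A given compact set does not contain $n$ for large $n$, so (L2) holds, and (L3) holds with $\tilde K=\{0\}$. But $E_o=\{0\}$ and $E_n=\{-1\}$. The conclusion fails for $\epsilon=1/2$ and $K=\{-1\}$.

**EXAMPLE 3.2** Let $\Gamma_n=\Gamma_o=R$, $f_o=0$ and $f_n(x)=-n-|x|$. Then $\operatorname{Epi}(-f_n)\subset\operatorname{Epi}(-f_o)$, so (U1) holds, and (U2) is trivial. The set $F_n=(-\infty,-n]$ eventually misses any given compact set, which yields (U3). But $E_o=\{0\}$ and $E_n=\emptyset$. The conclusion fails for $K=\{0\}$.

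### 3.3. The corrected assumptions

The error lies in Lemma 5.4 of Vogel (1999). It states that random sets which miss each compact set with probability tending to one are, along suitable subsequences, eventually empty almost surely. The sets $G_n=\{n\}$ show that this is not so.

The lemma would be applied to $\Gamma_n\setminus\tilde K$ and to $F_n\setminus(E_n+R^r_+)$. By the usual subsequence criterion for indicator variables, its conclusion for these sets is equivalent to the following conditions.

- **(L3\*)** $\exists\tilde K\in C^p:\ P\{\Gamma_n\not\subset\tilde K\}\to0$.
- **(U3\*)** $P\{F_n\not\subset E_n+R^r_+\}\to0$.

Thus the starred conditions are the ones on which the original method actually rests. They are (L3) and (U3) with the limit taken uniformly in $K$.

## 4. Order semicontinuity

### 4.1. The two theorems

**THEOREM 4.1** *Let (L1), (L2) and (L4) be satisfied.*

*i) For every $L\in C^p$ we have $\mathbf f_n(\Gamma_n\cap L)\xrightarrow{o-l-prob}E_o$.*

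*ii) If (L3\*) also holds, then $E_n\xrightarrow{o-l-prob}E_o$.*

**Proof.** i) Fix $\epsilon>0$ and $K\in C^r$. The set $A:=U_\epsilon E_o+R^r_+$ is open, so $L\times(K\setminus A)$ is compact. Consider the continuous function

$$d(x,\mathbf y):=\operatorname{dist}(x,\Gamma_o)\ \vee\ \max_j\ \operatorname{dist}\big((x,y^j),\operatorname{Epi}f^j_o\big),$$

where $\vee$ denotes the maximum. Since $\Gamma_o$ and the epigraphs are closed, $d(x,\mathbf y)=0$ means that $x\in\Gamma_o$ and $\mathbf f_o(x)\le\mathbf y$. By (L4) this implies $\mathbf y\in A$. Hence there is a $\delta>0$ with $d\ge\delta$ on $L\times(K\setminus A)$.

Suppose that $x\in\Gamma_n\cap L$ and $\mathbf y:=\mathbf f_n(x)\in K\setminus A$. Then one of the $r+1$ distances in $d(x,\mathbf y)$ is at least $\delta$, although $x\in\Gamma_n$ and $(x,y^j)\in\operatorname{Epi}f^j_n$ for all $j$. Writing $K^j$ for the projection of $K$ onto the $j$-th axis, we obtain

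$$\begin{aligned}
P\{[\mathbf f_n(\Gamma_n\cap L)\setminus A]\cap K\neq\emptyset\}
\le{}& P\{(\Gamma_n\setminus U_\delta\Gamma_o)\cap L\ne\emptyset\}\\
&+\sum_{j=1}^r P\{(\operatorname{Epi}f^j_n\setminus U_\delta\operatorname{Epi}f^j_o)\cap(L\times K^j)\ne\emptyset\}.
\end{aligned}\tag{2}$$

The right-hand side tends to zero by (L2) and (L1).

ii) Apply i) with $L=\tilde K$. With probability tending to one, $E_n\subset F_n=\mathbf f_n(\Gamma_n\cap\tilde K)$. ■

The number $\delta$ does not depend on $n$ or on the surrogate problems. Inequality (2) therefore also transfers rates of convergence from the assumptions to the conclusion.

**THEOREM 4.2** *Let (U1) and (U2) be satisfied.*

*i) For every $\mathbf z\in F_o+\operatorname{int}R^r_+$ we have $P\{\mathbf z\notin F_n+R^r_+\}\to0$.*

*ii) If (U3\*) also holds, then $E_n\xrightarrow{o-u-prob}E_o$.*

**Proof.** i) Choose $x_o\in\Gamma_o$ with $f^j_o(x_o)<z^j$ for all $j$. The point $(x_o,-z^j)$ lies outside the closed set $\operatorname{Epi}(-f^j_o)$. Choose $\delta>0$ such that its distance from that set is at least $2\delta$ for every $j$, and let $B$ be the closed ball of radius $\delta$ about $x_o$.

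The compact set $B\times\{-z^j\}$ misses $U_\delta\operatorname{Epi}(-f^j_o)$. By (U1) it misses $\operatorname{Epi}(-f^j_n)$ with probability tending to one, which means that $f^j_n<z^j$ on $B$. By (U2) with $K=\{x_o\}$, the set $\Gamma_n$ meets $B$ with probability tending to one. Hence, with probability tending to one,

$$\exists x\in\Gamma_n\cap B:\quad \mathbf f_n(x)\le\mathbf z. \tag{3}$$

ii) Part i) and (U3\*) give

$$P\{\mathbf z\notin E_n+R^r_+\}\to0\qquad\text{for all }\mathbf z\in E_o+\operatorname{int}R^r_+. \tag{4}$$

Fix $\epsilon>0$ and $K\in C^r$. The open balls of radius $\epsilon$ with centres in $E_o+\operatorname{int}R^r_+$ cover the compact set $\operatorname{cl}(E_o\cap K)$, so finitely many of them do. By (4), with probability tending to one all their centres lie in $E_n+R^r_+$. In that case $E_o\cap K\subset U_\epsilon(E_n+R^r_+)$, and (1) finishes the proof. ■

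### 4.2. What remains of the printed statements

The first parts of the two theorems use only printed assumptions. They determine exactly when the conclusions hold, and so they cover every correct replacement of (L3) or (U3).

**PROPOSITION 4.1** *i) Let (L1), (L2) and (L4) be satisfied. Then $E_n\xrightarrow{o-l-prob}E_o$ if and only if, for every $K\in C^r$ disjoint from $\operatorname{cl}(E_o+R^r_+)$,*

$$\inf_{L\in C^p}\ \limsup_{n\to\infty}\ P\{E_n\cap K\not\subset\mathbf f_n(\Gamma_n\cap L)\}=0. \tag{5}$$

*ii) Let (U1) and (U2) be satisfied. Then $E_n\xrightarrow{o-u-prob}E_o$ if and only if, for every $\mathbf z\in E_o+\operatorname{int}R^r_+$,*

$$P\{\mathbf z\in(F_n+R^r_+)\setminus(E_n+R^r_+)\}\to0. \tag{6}$$

**Proof.** i) Assume (5), and let $\epsilon>0$ and $K\in C^r$. By (1), the compact set $K':=K\setminus(U_\epsilon E_o+R^r_+)$ is disjoint from $\operatorname{cl}(E_o+R^r_+)$. For every $L\in C^p$,

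$$P\{E_n\cap K'\ne\emptyset\}\le P\{E_n\cap K'\not\subset\mathbf f_n(\Gamma_n\cap L)\}+P\{\mathbf f_n(\Gamma_n\cap L)\cap K'\neq\emptyset\}.$$

The last term tends to zero by Theorem 4.1 i). Taking the upper limit and then the infimum over $L$ gives $P\{E_n\cap K'\ne\emptyset\}\to0$.

Conversely, a compact set $K$ disjoint from $\operatorname{cl}(E_o+R^r_+)$ misses $U_\epsilon E_o+R^r_+$ for some $\epsilon>0$. Order lower approximation then yields $P\{E_n\cap K\ne\emptyset\}\to0$, and (5) follows.

ii) By Theorem 4.2 i), condition (6) is equivalent to (4). We have shown that (4) implies order upper approximation.

Conversely, let $\mathbf z=\mathbf y+\mathbf w$ with $\mathbf y\in E_o$ and $\epsilon:=\min_j w^j>0$. If $\mathbf y\in U_\epsilon E_n+R^r_+$, then $\mathbf z\in E_n+R^r_+$. Hence order upper approximation, applied with $K=\{\mathbf y\}$, gives (4). ■

Condition (5) excludes efficient values that stay a fixed distance outside $E_o+R^r_+$ and are attained only at decisions escaping to infinity, as in Example 3.1. In two common situations the printed assumptions do suffice.

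**PROPOSITION 4.2** *i) Suppose that, with probability tending to one, $\Gamma_n$ is connected and meets a fixed compact set $K_o$. Then (L1)–(L4) imply $E_n\xrightarrow{o-l-prob}E_o$.*

*ii) Suppose that (L1) holds. Then (U1)–(U3) imply $E_n\xrightarrow{o-u-prob}E_o$.*

**Proof.** i) Apply (L3) to a closed ball $K$ whose interior contains $\tilde K\cup K_o$. With probability tending to one, $\Gamma_n$ is connected, meets the interior of $K$ and misses its boundary. Then $\Gamma_n=\Gamma_n\cap K\subset\tilde K$. So (L3\*) holds, and Theorem 4.1 applies.

ii) Let $\mathbf z\in E_o+\operatorname{int}R^r_+$, and let $B$ be as in (3). By lower semicontinuity we can choose $c^j<\min_B f^j_o$. The compact set $B\times\{c^j\}$ has positive distance from $\operatorname{Epi}f^j_o$. By (L1), therefore, $f^j_n>c^j$ on $B$ with probability tending to one.

Consequently, with probability tending to one, the point $\mathbf f_n(x)$ in (3) lies in the fixed compact box $\{\mathbf y:\mathbf c\le\mathbf y\le\mathbf z\}$, and by (U3) it belongs to $E_n+R^r_+$. This gives (4), which implies the assertion. ■

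### 4.3. The Markowitz model

The correction does not affect the portfolio application in Vogel (1999). Let

$$\mathbf f_o(x)=(-x^T\mu,\ x^TVx),\qquad \mathbf f_n(x)=(-x^T\mu_n,\ x^TV_nx),$$

where $\mu_n$ and $V_n$ converge in probability to the mean vector $\mu$ and the covariance matrix $V$ of the returns. Let $\Gamma_o\neq\emptyset$ and $\Gamma_n$ be closed subsets of the simplex $\{x\ge0:\sum_i x^i\le1\}$, for example those cut out by a shortfall constraint.

The objectives are continuous and converge in probability uniformly on compact sets, which gives (L1) and (U1). Condition (L3\*) holds with the simplex as $\tilde K$.

The sets $F_o$ and $F_n$ are compact. If $F$ is compact and $\mathbf y\in F$, a minimizer of the sum of the coordinates over $F\cap(\mathbf y-R^r_+)$ is an efficient point below $\mathbf y$. So (L4) and (U3\*) hold.

It follows that (L2) implies order lower approximation in probability, and (U2) implies order upper approximation in probability. Without a shortfall constraint $\Gamma_n=\Gamma_o$, and both conclusions hold.

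## 5. Conclusions

Theorems 5.3 and 5.4 of Vogel (1999) are false as printed. They become true when (L3) and (U3) are replaced by the global conditions (L3\*) and (U3\*), and they can then be proved directly from the definitions. The lower theorem reduces to inequality (2), and the upper theorem to a pointwise statement and a finite covering. Under the remaining assumptions, conditions (5) and (6) are necessary and sufficient for the respective conclusions.
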